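# Sharp logarithmic remainders in the optimal control of a brain tumor growth model with an unbounded damage source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavalleri and Miranville proved that the control-to-state operator of a brain tumor model with lactate, viscoelasticity, and damage is differentiable, with a remainder of order $5/4$, when the mechanical source of the damage is bounded. We determine what is left of this result, in three dimensions and for the logarithmic potential, when only the first two derivatives of the source are bounded. Controls are bounded and the lactate control is nonnegative. For volume forces in $L^\infty(0,T;L^2)$, an increment of the control of $L^2$-norm $\tau$ leaves a remainder $O(\tau/|\ln\tau|^{2})$ in the state. For slightly more regular cost data, it leaves a remainder $O(\tau/|\ln\tau|^{4})$ in the cost. We construct examples showing that neither rate can be improved by any factor that tends to zero. Finally, for every $q<2$, differentiability can fail for a force in $L^\infty(0,T;L^q)$.

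## 1 Introduction

Optimal control of tumor growth models aims at choosing the dose and the timing of a therapy. Its optimality conditions rest on a Taylor expansion of the state with respect to the control. When a singular potential confines one of the unknowns to an interval, this expansion is usually derived from a strict separation property: the unknown stays away from the endpoints, so the potential can be treated as a smooth function. See, e.g., [CS15] for the Allen–Cahn equation and [CSS21], [ST24] for tumor models.

This is also the approach of Cavalleri and Miranville [CM25] to the brain tumor model of [Cav+25], in which the confined unknown is the tissue damage. The damage is driven by a function $\Psi$ of the strain. Well-posedness only needs $\Psi$ to be Lipschitz continuous. However, no pointwise bound on the strain is available, and [CM25] assumes that $\Psi$ is bounded in order to obtain separation (see Remark 2.3 there). This excludes, for instance, a source that is linear in the strain. We ask how far the differentiability theorem of [CM25] extends without this assumption.

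Related problems allow either outcome. Christof [Chr24] proved differentiability for an elliptic equation with a non-Lipschitz nonlinearity, whose linearization has an unbounded coefficient. The solution map of the obstacle problem, on the other hand, is in general only directionally differentiable, and its derivative is described in terms of capacity [Mig76]. We are not aware of earlier sharp remainder estimates for the logarithmic potential in the absence of separation.

**The model.** Let $\Omega\subset\mathbb R^3$ be a bounded $C^2$ domain with outer normal $\nu$, and let $Q=\Omega\times(0,T)$. The tumor density $\varphi$, the lactate concentration $\sigma$, the displacement $\boldsymbol u$, and the damage $z$ satisfy

$$
\begin{aligned}
&\partial_t\varphi-\Delta\varphi=U(\varphi,\sigma,z,\chi_1),\\
&\partial_t\sigma-\Delta\sigma+K(\varphi,\sigma,z)=\chi_2S(\varphi,z),\\
&-\operatorname{div}[\mathcal A\varepsilon(\partial_t\boldsymbol u)+\mathcal B(\varphi,z)\varepsilon(\boldsymbol u)]=\boldsymbol f,\\
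&\partial_tz-\Delta z+\beta(z)+\pi(z)=\iota-\Psi(\varphi,\varepsilon(\boldsymbol u)).
\end{aligned}\tag{1.1}
$$

Here $\varepsilon$ is the symmetric gradient and

$$
U=(p(\sigma,z)-\chi_1)\varphi\Big(1-\frac\varphi N\Big)-\varphi g(\sigma,z),\qquad
K=\frac{k_1(\varphi,z)\sigma}{k_2(\varphi,z)+\sigma},\qquad
\beta(z)=\ln\frac z{1-z}.
$$

The control $\boldsymbol\chi=(\chi_1,\chi_2)$ consists of a cytotoxic drug and a drug acting on the lactate. The boundary and initial conditions are

$$
\partial_\nu\varphi=\partial_\nu z=0,\quad \partial_\nu\sigma=\sigma_\Gamma-\sigma,\quad \boldsymbol u=\boldsymbol 0,\qquad
(\varphi,\sigma,\boldsymbol u,z)(0)=(\varphi_0,\sigma_0,\boldsymbol u_0,z_0).\tag{1.2}
$$

**The cost functional.** Write $\mathcal S(\boldsymbol\chi)=(\varphi,\sigma,\boldsymbol u,z)$. The reduced cost of [CM25] is

$$
\begin{aligned}
\mathrm J(\boldsymbol\chi)={}&\frac12\int_Q\Big(\alpha_1|\varphi-\varphi_Q|^2+\alpha_4|\sigma-\sigma_Q|^2+\alpha_6\gamma(\varphi)|\varepsilon(\boldsymbol u)|^2+\alpha_7|z-z_Q|^2+\alpha_9|\boldsymbol\chi|^2\Big)\\
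&+\int_\Omega\Big(\frac{\alpha_2}2|\varphi(T)-\varphi_\Omega|^2+\alpha_3\varphi(T)+\frac{\alpha_5}2|\sigma(T)-\sigma_\Omega|^2+\alpha_8z(T)\Big).
\end{aligned}
$$

We study the two remainders

$$
\mathcal R_{\mathcal S}(\boldsymbol h)=\mathcal S(\boldsymbol\chi+\boldsymbol h)-\mathcal S(\boldsymbol\chi)-D\mathcal S(\boldsymbol\chi)\boldsymbol h,\qquad
\mathcal R_{\mathrm J}(\boldsymbol h)=\mathrm J(\boldsymbol\chi+\boldsymbol h)-\mathrm J(\boldsymbol\chi)-D\mathrm J(\boldsymbol\chi)\boldsymbol h.
$$

For bounded $\Psi$, the proof of [CM25, Theorem 5.1] shows that $\mathcal R_{\mathcal S}$ has order $5/4$ in the energy space $\mathcal V$ defined in Section 2.

**Aim and plan of the paper.** We work under hypotheses (H1)–(H6) below, which allow $\Psi$ to grow linearly, and with bounded controls such that $\chi_2\ge0$. We prove three results.

1. The derivatives exist and, for small $\tau=\|\boldsymbol h\|_{L^2(Q)}$,
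$$
\|\mathcal R_{\mathcal S}(\boldsymbol h)\|_{\mathcal V}\le \frac{C\tau}{|\ln\tau|^2},\qquad |\mathcal R_{\mathrm J}(\boldsymbol h)|\le\frac{C\tau}{|\ln\tau|^4}
$$
(Theorem 5.1).
2. Both rates are optimal. Given any positive function $m$ with $m(\tau)\to0$ as $\tau\to0$, there are fixed data, a control, and a direction for which the remainders exceed $m(\tau)$ times these rates along a sequence $\tau\to0$ (Theorem 6.5). In particular, no order greater than $1$ survives.
3. If $\boldsymbol f\in L^\infty(0,T;L^2)$ is weakened to $\boldsymbol f\in L^\infty(0,T;L^q)$ with any $q<2$, then $\mathcal S$ and $\mathrm J$ can fail to be Gâteaux differentiable (Theorem 7.1).

The upper bounds come from a weighted energy estimate in the spirit of Agmon [Agm82]. It is closed by a logarithmic Caccioppoli inequality of the kind used by Moser [Mos61]. For the lower bounds, we let the damage come exponentially close to $1$ along a sequence of small circles, while the Newtonian potential of $\beta'(z)$ stays bounded. Conditions of the latter type are familiar from the theory of Schrödinger semigroups [Sim82].

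Section 2 contains the hypotheses and two estimates that replace separation. Section 3 treats a scalar equation with a singular coefficient, and Section 4 the linearized system. The three results are proved in Sections 5, 6, and 7.

## 2 The state system

### 2.1 Notation and preliminaries

**Notation.** We set $H=L^2(\Omega)$, $V=H^1(\Omega)$, $V_0=H^1_0(\Omega)$, $W=\{v\in H^2(\Omega):\partial_\nu v=0\}$, and $W_0=H^2(\Omega)\cap V_0$. We abbreviate $L^r(0,T;X)$ to $L^r(X)$, and similarly for other spaces. The energy space is

$$
\mathcal V=\mathcal E\times\mathcal E\times H^1(V_0)\times\mathcal E,\qquad \mathcal E=C^0([0,T];H)\cap L^2(V).
$$

Controls belong to $\mathcal U=[L^2(V)\cap L^\infty(Q)]\times L^\infty(Q)$. For a fixed $R>0$, we put

$$
\mathcal U_R^+=\{\boldsymbol\chi\in\mathcal U:\ \|\boldsymbol\chi\|_{\mathcal U}<R,\ \chi_2\ge0\}.
$$

The sign condition keeps $\sigma$ nonnegative. In Sections 2–5, the constants $C$ depend only on the data and on $R$.

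**Useful inequalities.** We use the interpolation inequalities

$$
\|v\|_{L^3}\le C\|v\|_H^{1/2}\|v\|_V^{1/2},\qquad \|v\|_{L^\infty}\le C\|v\|_V^{1/2}\|v\|_{H^2}^{1/2},\tag{2.1}
$$

and the following bound for the Neumann heat semigroup (see [Dav89]):

$$
\|e^{t\Delta}v\|_{L^\infty}\le Ct^{-3/4}\|v\|_H,\qquad 0<t\le T.\tag{2.2}
$$

Let $\mathcal A,\mathcal B$ be as in (H2) below and let $1<r<\infty$. The solution of $\operatorname{div}[\mathcal A\varepsilon(\boldsymbol v)-F]=0$ with zero boundary values satisfies $\|\nabla\boldsymbol v\|_{L^r}\le C_r\|F\|_{L^r}$ (see, e.g., [DM95]). By the Gronwall lemma, the solution of $\operatorname{div}[\mathcal A\varepsilon(\partial_t\boldsymbol\omega)+\mathcal B(\varphi,z)\varepsilon(\boldsymbol\omega)-F]=0$ with zero boundary and initial values then satisfies

$$
\|\varepsilon(\boldsymbol\omega)\|_{L^\infty(L^r)}\le C_r\|F\|_{L^1(L^r)}.\tag{2.3}
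$$

### 2.2 Hypotheses

**(H1)** The functions $p,g,k_1,k_2,S\in C^2(\mathbb R^2)$ are nonnegative, bounded, and Lipschitz continuous. Moreover, $\inf k_2>0$ and $N>0$.

**(H2)** The tensor $\mathcal A$ is constant, symmetric, and positive definite on symmetric matrices. The tensor $\mathcal B\in C^2(\mathbb R^2)$ is bounded, Lipschitz continuous, symmetric, and positive semidefinite. The force satisfies $\boldsymbol f\in L^\infty(H)$.

**(H3)** We have $\beta(r)=\ln(r/(1-r))$, and $\pi\in C^2(\mathbb R)$ is nonincreasing and Lipschitz continuous.

**(H4)** We have $\iota\in L^\infty(Q)\cap H^1(H)$. The function $\Psi$ may depend measurably on $x$, with $\Psi(\cdot,0,\boldsymbol0)\in L^\infty(\Omega)$. Its first and second derivatives with respect to $\varphi$ and the strain are uniformly bounded.

**(H5)** The functions $\sigma_\Gamma,\sigma_0$ are nonnegative and bounded. Moreover, $\boldsymbol u_0\in W_0$ and $\varphi_0,z_0\in W$, with $0\le\varphi_0\le N$ and $0<\min z_0\le\max z_0<1$.

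**(H6)** The weights $\alpha_i$ are nonnegative, $\varphi_Q,\sigma_Q\in L^2(Q)$, $\varphi_\Omega,\sigma_\Omega\in H$, and $z_Q\in L^\infty(H)$. The function $\gamma=\gamma(x,\varphi)\ge0$ is measurable in $x$ and bounded, together with its first two derivatives in $\varphi$.

Unlike [CM25], we do not assume that $\Psi$ is bounded. The conditions on $z_Q$ and $\gamma$ are slightly stronger than in [CM25], and are used only for statements about $\mathrm J$.

### 2.3 Previous results

The next statement is contained in [CM25, Theorem 2.6]. It is obtained there from the proofs of [Cav+25, Theorems 3.3, 3.5, 3.6], with the controls as given coefficients. Those proofs require $\Psi$ to be Lipschitz continuous, but not bounded.

**Theorem 2.1.** *Assume (H1)–(H5). For $\boldsymbol\chi\in\mathcal U_R^+$, problem (1.1)–(1.2) has a unique weak solution. It satisfies $0\le\varphi\le N$, $0\le\sigma\le C$, and $0<z<1$ a.e. in $Q$, as well as*

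$$
\|\varphi\|_{H^1(H)}+\|\boldsymbol u\|_{W^{1,\infty}(W_0)}+\|z\|_{H^1(V)\cap L^\infty(W)}\le C.
$$

*Moreover, $\|\mathcal S(\boldsymbol\chi)-\mathcal S(\overline{\boldsymbol\chi})\|_{\mathcal V}\le C\|\boldsymbol\chi-\overline{\boldsymbol\chi}\|_{L^2(Q)}$ for $\boldsymbol\chi,\overline{\boldsymbol\chi}\in\mathcal U_R^+$.*

### 2.4 A substitute for strict separation

Until the end of Section 5, we assume (H1)–(H5) and fix $\boldsymbol\chi\in\mathcal U_R^+$ and its state. We set

$$
d=z(1-z),\qquad\text{so that}\quad \beta'(z)=1/d .
$$

**Proposition 2.2.** *The following statements hold.*

*(i) There is a time-independent function $P\ge1$ with $\|P\|_V\le C$ such that $|\beta(z(t))|\le P$ a.e. in $\Omega$ for every $t$. Moreover,*
$$
-\ln d\le P+\ln4,\qquad |\Delta z|\le|\partial_tz|+2P.\tag{2.4}
$$

*(ii) There is $t_1\in(0,T)$, independent of $\boldsymbol\chi$, such that $d\ge C^{-1}$ for $t\le t_1$ and*
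$$
\int_{t_1}^T\!\!\int_\Omega\frac{|\partial_tz|^4}{d}\le C.\tag{2.5}
$$

*Proof.* Write the damage equation as $\partial_tz-\Delta z+\beta(z)=F$. By (H4) and Theorem 2.1, we have $\|F\|_{H^1(H)}\le C$ and

$$
|F|\le F^*:=C_0\Big(1+|\varepsilon(\boldsymbol u_0)|+\int_0^T|\varepsilon(\partial_t\boldsymbol u)|\,dt\Big),\qquad\|F^*\|_V\le C.
$$

We may take $C_0\ge\|\beta(z_0)\|_{L^\infty}$.

(i) As in the construction of capacitary potentials, let $P$ be the element of least $V$-norm in $\{v\in V:v\ge F^*+1\}$. Then $(P,\eta)_V\ge0$ for all $0\le\eta\in V$. On $[0,\infty)$, the function $b=\beta^{-1}$ is increasing and concave, and $rb'(r)\le1$. Hence, for $0\le\eta\in V\cap L^\infty$,

$$
\int_\Omega\nabla b(P)\cdot\nabla\eta=\int_\Omega\nabla P\cdot\nabla(b'(P)\eta)-\int_\Omega b''(P)|\nabla P|^2\eta\ge-\int_\Omega Pb'(P)\eta\ge-\int_\Omega\eta .
$$

Since $\beta(b(P))=P\ge F^*+1$, the function $b(P)$ is a stationary supersolution, and it lies above $z_0$. Testing with $(z-b(P))^+$ gives $\beta(z)\le P$. The same argument applies to $1-z$, with $-F$ in place of $F$. Now (2.4) follows from $-\ln d\le|\beta(z)|+\ln4$ and from the equation.

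(ii) By (2.1), $\|z(t)-z_0\|_{L^\infty}\le Ct^{1/4}$, which provides $t_1$. The difference quotient $y=(z(\cdot+\delta)-z)/\delta$ solves $\partial_ty-\Delta y+c_\delta y=F_\delta$. Here $c_\delta\ge0$ is a difference quotient of $\beta$, and $F_\delta$ is bounded in $L^2(0,T-\delta;H)$. We test with $y^3$ and use (2.1) and the Young inequality:

$$
\begin{aligned}
\frac14\frac d{dt}\|y^2\|_H^2+\frac34\|\nabla y^2\|_H^2+\int_\Omega c_\delta y^4
&\le\|F_\delta\|_H\|y^2\|_{L^3}^{3/2}\\
&\le\frac12\|y^2\|_V^2+C(1+\|F_\delta\|_H^2)(1+\|y^2\|_H^2).
\end{aligned}
$$

As $z$ is bounded in $H^1(V)$, there is a time in $(0,t_1)$ at which $\|y\|_{L^4}\le C$. The Gronwall lemma, started at that time, gives $\int_{t_1}^{T-\delta}\int_\Omega c_\delta y^4\le C$. Along a sequence $\delta\to0$, we have $c_\delta\to1/d$ and $y\to\partial_tz$ a.e. The Fatou lemma yields (2.5). ∎

## 3 A heat equation with a singular coefficient

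Let $c\ge0$ be measurable on $Q$, let $G\in L^\infty(H)$, and let $\bar v\in\mathbb R$. We consider functions $v\in H^1(H)\cap L^2(W)$ such that

$$
\pm\partial_tv-\Delta v+cv=G\quad\text{a.e. in }Q.\tag{3.1}
$$

The *forward* problem has the plus sign and $v(0)=\bar v$. The *backward* problem has the minus sign and $v(T)=\bar v$. Both are uniquely solvable when $c$ is bounded. We write $M=|\bar v|+\|G\|_{L^\infty(H)}$. No constant in this section depends on $c$ or on the parameter $s$ introduced below.

**Lemma 3.1.** *Every forward or backward solution satisfies*

$$
\|v\|_{L^\infty(Q)}+\int_Qc|v|P^2\le CM .
$$

*Proof.* By time reversal, it suffices to treat the forward problem. Since $c\ge0$, comparison gives $|v(t)|\le|\bar v|+\int_0^te^{(t-t')\Delta}|G(t')|\,dt'$. By (2.2), this is at most $CM$.

Let $P_n=\min\{P,n\}$. Testing with $vP_n^2$, and using the bound just proved and $V\subset L^4$, we get $\|P_n\nabla v\|_{L^2(Q)}\le CM$. Next we test with $P_n^2v/\sqrt{v^2+\delta}$ and let $\delta\to0$:

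$$
\int_Qc|v|P_n^2\le|\bar v|\int_\Omega P_n^2+2\int_QP_n|\nabla v||\nabla P_n|+\int_Q|G|P_n^2\le CM .
$$

It remains to let $n\to\infty$. ∎

By (2.4), Lemma 3.1 controls the weight $|\ln d|^2$. The next lemma doubles this exponent. For $0<s\le1/16$, we define

$$
\ell=32-\ln(d+s)\ge32
$$

and the norm

$$
[v]_s^2=\sup_{t}\int_\Omega\ell^4v^2+\int_Q\Big(\ell^4|\nabla v|^2+v^2\big(\ell^2|\nabla\ell|^2+\ell^3|\partial_t\ell|+\ell^8\big)\Big).
$$

**Lemma 3.2.** *If $c\ge1/(d+s)$, then every forward or backward solution satisfies $[v]_s\le CM$.*

*Proof.* For fixed $s$, the weight $\ell$ belongs to $H^1(H)\cap L^\infty(W)$, which justifies the computations below. Set

$$
A(t)=\int_\Omega\frac{v^2}{d+s}\big(\ell^3|\partial_tz|+\ell^2|\Delta z|\big),\qquad I(t)=\int_\Omega v^2\ell^2|\nabla\ell|^2 .
$$

Since $\Delta d=(1-2z)\Delta z-2|\nabla z|^2\le|\Delta z|$, we have

$$
|\nabla\ell|^2=\Delta\ell+\frac{\Delta d}{d+s}\le\Delta\ell+\frac{|\Delta z|}{d+s}.
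$$

We multiply by $\eta^2$, with $\eta\in V\cap L^\infty$, integrate by parts, and apply the Young inequality:

$$
\int_\Omega\eta^2|\nabla\ell|^2\le2\int_\Omega\eta^2\frac{|\Delta z|}{d+s}+4\int_\Omega|\nabla\eta|^2 .
$$

For $\eta=v\ell$, the bound $\ell\ge32$ shows that the last term is at most $\frac1{128}\big(\int_\Omega\ell^4|\nabla v|^2+I\big)$. Therefore

$$
I\le4A+\frac1{64}\int_\Omega\ell^4|\nabla v|^2.\tag{3.2}
$$

We now test (3.1) with $v\ell^4$. We use (3.2) together with

$$
|\partial_t\ell|\le\frac{|\partial_tz|}{d+s},\qquad 4|v|\ell^3|\nabla v||\nabla\ell|\le\frac14\ell^4|\nabla v|^2+16v^2\ell^2|\nabla\ell|^2,
$$

and obtain

$$
\pm\frac12\frac d{dt}\int_\Omega\ell^4v^2+\frac12\int_\Omega\ell^4|\nabla v|^2+\int_\Omega c\ell^4v^2\le66A+\int_\Omega\ell^4|Gv|.\tag{3.3}
$$

Since $\ell^4\le C/(d+s)\le Cc$, the last integral is at most $\frac14\int_\Omega c\ell^4v^2+CM^2$.

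It remains to estimate $A$. On $(0,t_1)$, both $\ell$ and $1/d$ are bounded, so $\int_0^{t_1}A\le CM^2$. On $(t_1,T)$, we use (2.4) and the Young inequality in the form

$$
\ell^3|\partial_tz|+\ell^2|\Delta z|\le\delta\ell^4+C_\delta\big(|\partial_tz|^4+P^2\big).
$$

Together with (2.5) and Lemma 3.1, this gives

$$
\int_0^TA\le\delta\int_Qc\ell^4v^2+C_\delta M^2.\tag{3.4}
$$

The initial or final value of $\int_\Omega\ell^4v^2$ is at most $CM^2$, because $\ell\le CP$. We fix a small $\delta$ and integrate (3.3) in time. This bounds $\sup_t\int_\Omega\ell^4v^2$ and $\int_Q\ell^4(|\nabla v|^2+cv^2)$ by $CM^2$. The other terms of $[v]_s^2$ are then bounded by means of (3.2), (3.4), and $\ell^4\le Cc$. ∎

We call a coefficient $c>0$ *$s$-close* if $|1/c-d|\le s$ a.e. in $Q$. Such a coefficient satisfies the assumption of Lemma 3.2.

**Proposition 3.3.** *Let $0<s\le1/16$, and let $c_1,c_2$ be $s$-close, with $c_2$ bounded. Let $v_1,v_2$ be forward solutions for these coefficients, with the same $G$ and with $\bar v=0$. Then $\mu=v_1-v_2$ satisfies*

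$$
\|\mu\|_{\mathcal E}\le\frac{CM}{|\ln s|^2},\qquad
\|\mu\|_{L^1(H)}+\Big|\int_\Omega\mu(T)\Big|\le\frac{CM}{|\ln s|^4}.
$$

*Proof.* We may assume $M=1$. By Lemmas 3.1 and 3.2, $\|v_i\|_{L^\infty(Q)}+[\mu]_s\le C$. Moreover,

$$
\partial_t\mu-\Delta\mu+c_2\mu=(c_2-c_1)v_1.\tag{3.5}
$$

Put $L=|\ln s|$ and $\kappa=\min\{1,(4\ell/L)^4\}$. Then

$$
\kappa\le CL^{-4}\ell^4,\qquad|\nabla\kappa|\le CL^{-4}\ell^3|\nabla\ell|,\qquad|\partial_t\kappa|\le CL^{-4}\ell^3|\partial_t\ell|.\tag{3.6}
$$

Where $\kappa<1$, we have $d+s>s^{1/4}$, and hence $1/c_i\ge d-s\ge s^{1/4}/2$. On this set, therefore,

$$
|c_1-c_2|\le2s\,c_1c_2\le8s^{1/2}\le CL^{-4}.\tag{3.7}
$$

Testing (3.5) with $(1-\kappa)\mu$ and using (3.6) and (3.7), we find

$$
\sup_t\int_\Omega(1-\kappa)\mu^2+\int_Q(1-\kappa)|\nabla\mu|^2\le C\int_Q\big(\mu^2|\partial_t\kappa|+|\mu||\nabla\mu||\nabla\kappa|\big)+CL^{-4}\le CL^{-4}.
$$

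By (3.6), the left-hand side with $\kappa$ in place of $1-\kappa$ is at most $CL^{-4}[\mu]_s^2$. Adding the two bounds proves the first estimate.

For the second one, take $G'$ and a constant $\bar y$ with $|\bar y|+\|G'\|_{L^\infty(H)}\le1$. Let $y$ be the backward solution with coefficient $c_2$ and these data. Then $\|y\|_{L^\infty(Q)}+[y]_s\le C$. We test (3.5) with $(1-\kappa)y$ and the equation for $y$ with $(1-\kappa)\mu$. Subtraction gives

$$
\begin{aligned}
\bar y\int_\Omega\mu(T)+\int_QG'\mu={}&\int_\Omega(\kappa y\mu)(T)+\int_Q\kappa G'\mu+\int_Q(1-\kappa)(c_2-c_1)v_1y\\
&-\int_Q\mu y\,\partial_t\kappa-\int_Q\nabla\kappa\cdot(\mu\nabla y-y\nabla\mu).
\end{aligned}
$$

By (3.6), (3.7), and the Cauchy–Schwarz inequality, the right-hand side is at most $CL^{-4}(1+[\mu]_s)(1+[y]_s)$. We conclude by taking the supremum over $\bar y$ and $G'$. ∎

## 4 The linearized state system

For $Y=(\xi,\rho,\boldsymbol\omega,\zeta)$ and sources $\boldsymbol F=(F_1,\dots,F_4)$, consider

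$$
\begin{aligned}
&\partial_t\xi-\Delta\xi=a_1\xi+a_2\rho+a_3\zeta+F_1,\\
&\partial_t\rho-\Delta\rho=b_1\xi+b_2\rho+b_3\zeta+F_2,\\
&\operatorname{div}[\mathcal A\varepsilon(\partial_t\boldsymbol\omega)+\mathcal B(\varphi,z)\varepsilon(\boldsymbol\omega)]=\operatorname{div}[\mathfrak c_1\xi+\mathfrak c_2\zeta+F_3],\\
&\partial_t\zeta-\Delta\zeta+c\zeta=e_1\xi+\mathfrak e_2:\varepsilon(\boldsymbol\omega)+e_3\zeta+F_4,
\end{aligned}\tag{4.1}
$$

with the homogeneous version of (1.2). The vectors $(a_1,a_2,a_3)$ and $(b_1,b_2,b_3)$ are the gradients of $U$ and of $\chi_2S-K$ with respect to $(\varphi,\sigma,z)$. The remaining coefficients are

$$
\mathfrak c_1=-\mathcal B_{,\varphi}\varepsilon(\boldsymbol u),\quad \mathfrak c_2=-\mathcal B_{,z}\varepsilon(\boldsymbol u),\quad e_1=-\Psi_{,\varphi},\quad\mathfrak e_2=-\Psi_{,\varepsilon},\quad e_3=-\pi'(z).
$$

All of them are evaluated at the fixed state. The $\mathfrak c_i$ are bounded in $L^\infty(L^6)$ and the others in $L^\infty(Q)$. The *linearized system* in the direction $\boldsymbol h=(h_1,h_2)$ is (4.1) with

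$$
c=1/d,\qquad\boldsymbol F=\boldsymbol F^{\boldsymbol h}:=\big(-\varphi(1-\varphi/N)h_1,\ S(\varphi,z)h_2,\ 0,\ 0\big).
$$

We measure $F_1,F_2,F_4$ in $L^2(V')+L^1(H)$ and $F_3$ in $L^2(Q)$, and we denote the sum of these norms by $\|\boldsymbol F\|$. For bounded $c\ge0$, the Galerkin method gives a unique solution, and

$$
\|Y\|_{\mathcal V}\le C\|\boldsymbol F\|,\qquad\text{with $C$ independent of $c$.}\tag{4.2}
$$

Indeed, testing the third equation with $\partial_t\boldsymbol\omega$, the Korn inequality and the Gronwall lemma give

$$
\|\boldsymbol\omega\|_{H^1(0,t;V_0)}^2\le C\int_0^t\big(\|\xi\|_{L^3}^2+\|\zeta\|_{L^3}^2+\|F_3\|_H^2\big).
$$

We then test the other equations with $\xi,\rho,\zeta$, discard $c\zeta^2\ge0$, and use (2.1) and the Gronwall lemma once more.

For the cost functional, we need the weaker seminorm

$$
|Y|_*=\|\xi\|_{C^0(H)}+\|\rho\|_{C^0(H)}+\|\varepsilon(\boldsymbol\omega)\|_{L^\infty(L^{3/2})}+\|\zeta\|_{L^1(H)}+\Big|\int_\Omega\zeta(T)\Big| .
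$$

**Lemma 4.1.** *Let $s,c_1,c_2$ be as in Proposition 3.3. For $i=1,2$, let $Y_i=(\xi_i,\rho_i,\boldsymbol\omega_i,\zeta_i)\in\mathcal V$ solve (4.1) with coefficient $c_i$ and sources $\boldsymbol F^{i}$. Suppose that $\zeta_1\in H^1(H)\cap L^2(W)$ and that the right-hand side $G$ of its equation satisfies $\|G\|_{L^\infty(H)}\le M$. Then*

$$
\|Y_1-Y_2\|_{\mathcal V}\le\frac{CM}{|\ln s|^2}+C\|\boldsymbol F^1-\boldsymbol F^2\|,\qquad
|Y_1-Y_2|_*\le\frac{CM}{|\ln s|^4}+C\|\boldsymbol F^1-\boldsymbol F^2\|.
$$

*Proof.* Let $v$ be the forward solution of (3.1) with data $c_2$, $G$, and $\bar v=0$. Proposition 3.3 applies to $\mu=\zeta_1-v$.

The quadruplet $(\xi_1,\rho_1,\boldsymbol\omega_1,v)$ solves (4.1) with coefficient $c_2$ and sources $\boldsymbol F^1+(a_3\mu,b_3\mu,\mathfrak c_2\mu,e_3\mu)$. The additional sources have norm at most $C\|\mu\|_{L^2(V)}$, so (4.2) gives the first estimate.

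Let $\boldsymbol\omega'$ solve the third equation with right-hand side $\operatorname{div}[\mathfrak c_2\mu]$ and zero boundary and initial values. By (2.3),

$$
\|\varepsilon(\boldsymbol\omega')\|_{L^\infty(L^{3/2})}\le C\|\mu\|_{L^1(H)}.
$$

The quadruplet $(\xi_1,\rho_1,\boldsymbol\omega_1-\boldsymbol\omega',v)$ solves (4.1) with coefficient $c_2$ and sources $\boldsymbol F^1+(a_3\mu,b_3\mu,0,e_3\mu)$. Now the additional sources have norm at most $C\|\mu\|_{L^1(H)}$. Since $|\cdot|_*\le C\|\cdot\|_{\mathcal V}$, (4.2) gives the second estimate. ∎

**Proposition 4.2.** *For every $\boldsymbol h\in L^2(Q)^2$, the linearized system has a unique solution $Y^{\boldsymbol h}\in\mathcal V$ such that $\zeta\in L^\infty(Q)$ and $\zeta/d\in L^1(Q)$. Its last equation is understood with test functions in $V\cap L^\infty$. The map $\boldsymbol h\mapsto Y^{\boldsymbol h}$ is linear and bounded. Moreover, $Y^{\boldsymbol h}$ is the limit in $\mathcal V$, as $\delta\downarrow0$, of the solutions $Y_\delta$ with $c=1/(d+\delta)$ and sources $\boldsymbol F^{\boldsymbol h}$.*

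*Proof.* Let $\|\boldsymbol h\|_{L^2(Q)}=1$. By (4.2), $Y_\delta$ is bounded in $\mathcal V$, so the right-hand side of the equation for $\zeta_\delta$ is bounded in $L^\infty(H)$. The coefficient $1/(d+\delta)$ is $s$-close for $\delta\le s$. By Lemma 4.1, the family $Y_\delta$ is therefore Cauchy in $\mathcal V$.

Lemma 3.1 bounds $\zeta_\delta$ in $L^\infty(Q)$. It also shows that the integral of $|\zeta_\delta|/(d+\delta)$ over $\{P>n\}\times(0,T)$ is at most $Cn^{-2}$. On the complement of this set, $d\ge e^{-n}/4$. Hence $\zeta_\delta/(d+\delta)\to\zeta/d$ in $L^1(Q)$, and the limit solves the linearized system.

For a difference of two solutions, $\zeta\in L^2(V)\cap L^\infty(Q)$ and $\partial_t\zeta\in L^2(V')+L^1(Q)$. Mollification in time shows that $\zeta$ is an admissible test function. The proof of (4.2) then gives uniqueness. ∎

## 5 Differentiability of the control-to-state operator

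We set $D\mathcal S(\boldsymbol\chi)\boldsymbol h=Y^{\boldsymbol h}$ and $D\mathrm J(\boldsymbol\chi)\boldsymbol h=\mathcal L(Y^{\boldsymbol h})+\alpha_9\int_Q\boldsymbol\chi\cdot\boldsymbol h$, where

$$
\begin{aligned}
\mathcal L(Y)={}&\int_Q\big(\alpha_1(\varphi-\varphi_Q)\xi+\alpha_4(\sigma-\sigma_Q)\rho+\alpha_7(z-z_Q)\zeta\big)\\
&+\alpha_6\int_Q\Big(\tfrac12\gamma'(\varphi)|\varepsilon(\boldsymbol u)|^2\xi+\gamma(\varphi)\varepsilon(\boldsymbol u):\varepsilon(\boldsymbol\omega)\Big)\\
&+\int_\Omega\Big(\big(\alpha_2(\varphi(T)-\varphi_\Omega)+\alpha_3\big)\xi(T)+\alpha_5(\sigma(T)-\sigma_\Omega)\rho(T)+\alpha_8\zeta(T)\Big).
\end{aligned}
$$

**Theorem 5.1.** *Assume (H1)–(H6). There are $C>0$ and $\tau_0\in(0,1)$, depending only on the data and on $R$, with the following property. If $\boldsymbol\chi,\boldsymbol\chi+\boldsymbol h\in\mathcal U_R^+$ and $0<\tau:=\|\boldsymbol h\|_{L^2(Q)}\le\tau_0$, then*

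$$
\|\mathcal R_{\mathcal S}(\boldsymbol h)\|_{\mathcal V}\le\frac{C\tau}{|\ln\tau|^2},\qquad
|\mathcal R_{\mathcal S}(\boldsymbol h)|_*+|\mathcal R_{\mathrm J}(\boldsymbol h)|\le\frac{C\tau}{|\ln\tau|^4}.
$$

*In particular, $\mathcal S$ and $\mathrm J$ are Fréchet differentiable relative to $\mathcal U_R^+$.*

*Proof.* Let $\hat Y=(\hat\varphi,\hat\sigma,\hat{\boldsymbol u},\hat z)=\mathcal S(\boldsymbol\chi+\boldsymbol h)-\mathcal S(\boldsymbol\chi)$. Theorem 2.1 gives $\|\hat Y\|_{\mathcal V}\le C\tau$. We first improve this bound.

The functions $\hat\varphi,\hat\sigma$ solve heat equations with homogeneous initial and boundary conditions. Their right-hand sides are $O(\tau)$ in $L^2(Q)$, so they are $O(\tau)$ in $L^\infty(V)$.

The function $\hat z$ is a forward solution of (3.1) with $\bar v=0$, $\|G\|_{L^\infty(H)}\le C\tau$, and coefficient

$$
c_1=\frac{\beta(z+\hat z)-\beta(z)}{\hat z}\qquad(c_1=1/d\ \text{ where }\hat z=0).
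$$

By Lemma 3.1, $\|\hat z\|_{L^\infty(Q)}\le C_1\tau$.

Set $E=|\hat\varphi|+|\hat\sigma|+|\hat z|$. The function $\hat{\boldsymbol u}$ solves the equation considered in (2.3), with $|F|\le CE|\varepsilon(\boldsymbol u+\hat{\boldsymbol u})|$. We conclude that

$$
\|E\|_{L^\infty(L^6)}+\|\varepsilon(\hat{\boldsymbol u})\|_{L^\infty(L^3)}\le C\tau.\tag{5.1}
$$

We now apply the Taylor formula to every nonlinearity except $\beta$. It shows that $\hat Y$ solves (4.1) with coefficient $c_1$ and sources $\boldsymbol F^{\boldsymbol h}+\boldsymbol F'$, where

$$
|F_1'|+|F_2'|\le CE(E+|\boldsymbol h|),\qquad
|F_3'|\le C\big(|\varepsilon(\boldsymbol u)|E^2+E|\varepsilon(\hat{\boldsymbol u})|\big),\qquad
|F_4'|\le C\big(E^2+|\varepsilon(\hat{\boldsymbol u})|^2\big).
$$

By (5.1), $F_3'$ is $O(\tau^2)$ in $L^2(Q)$, and $F_1',F_2',F_4'$ are $O(\tau^2)$ in $L^2(L^{3/2})\subset L^2(V')$. Thus $\|\boldsymbol F'\|\le C\tau^2$.

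By the mean value theorem, $1/c_1=\tilde z(1-\tilde z)$ for some $\tilde z$ between $z$ and $z+\hat z$. Hence $c_1$ is $s$-close for $s=C_1\tau$. We apply Lemma 4.1 to $\hat Y$ and $Y_\delta$, with $\delta\le s$, and let $\delta\to0$. This proves both estimates for $\mathcal R_{\mathcal S}$.

Finally, (H6) gives $|\mathcal L(Y)|\le C|Y|_*$. Moreover,

$$
\mathrm J(\boldsymbol\chi+\boldsymbol h)-\mathrm J(\boldsymbol\chi)=\mathcal L(\hat Y)+\alpha_9\int_Q\boldsymbol\chi\cdot\boldsymbol h+O(\tau^2).
$$

This is clear for the linear and quadratic terms of the cost. For the term with $\alpha_6$, the Taylor error is at most $C\int_Q(|\varepsilon(\boldsymbol u)|^2E^2+|\varepsilon(\hat{\boldsymbol u})|^2)\le C\tau^2$. Therefore $\mathcal R_{\mathrm J}(\boldsymbol h)=\mathcal L(\mathcal R_{\mathcal S}(\boldsymbol h))+O(\tau^2)$, which completes the proof. ∎

**Remark 5.2.** It follows that a minimizer $\boldsymbol\chi^*$ of $\mathrm J$ over a convex set $\mathcal U_{\rm ad}\subset\mathcal U_R^+$ satisfies $D\mathrm J(\boldsymbol\chi^*)(\boldsymbol\chi-\boldsymbol\chi^*)\ge0$ for all $\boldsymbol\chi\in\mathcal U_{\rm ad}$. Under (H1)–(H6), the first-order condition of [CM25, Corollary 5.2] thus holds without a bound on $\Psi$.

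**Remark 5.3.** If $\Psi$ is also bounded, the states are uniformly separated by [CM25, Proposition 2.8]. The term $(1/d-c_1)\hat z=O(\hat z^2)$ can then be included in $F_4'$. By (4.2), both remainders are $O(\tau^2)$, so the order $5/4$ improves to $2$ in that case.

## 6 Optimality of the remainder estimates

### 6.1 A family of examples

From now on, $\Omega$ is the unit ball, $T=2$, and $\mathcal A=\mathcal B$ is the identity on symmetric matrices. We take

$$
\begin{gathered}
N=p=k_2=1,\qquad g=k_1=S=\pi=0,\qquad \Psi(\varphi,\varepsilon)=\Psi_0(\varphi)-\operatorname{tr}\varepsilon,\\
\varphi_0=z_0=\tfrac12,\qquad\sigma_0=\sigma_\Gamma=0,\qquad\boldsymbol u_0=\boldsymbol0,\\
\mathrm J=\frac12\int_Q\big(z^2+\alpha_9|\boldsymbol\chi|^2\big),\qquad\boldsymbol\chi=(1,1),\qquad\boldsymbol h=(\mathbf 1_{\{t>1\}},0).
\end{gathered}\tag{6.1}
$$

Here $\alpha_9\ge0$ is arbitrary, and $\Psi_0\in C_c^\infty(\mathbb R)$ equals $\ln((1-\varphi)/\varphi)$ on $[1/4,3/4]$. We fix $R$ so large that $\boldsymbol\chi+\tau\boldsymbol h\in\mathcal U_R^+$ for $|\tau|\le1/2$. Only $\boldsymbol f$ and $\iota$ remain to be chosen.

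Under the control $\boldsymbol\chi+\tau\boldsymbol h$, the tumor density is constant in space and solves a logistic equation. This gives $\Psi_0(\varphi)=\tau(t-1)^+$, so the damage satisfies

$$
\partial_tz-\Delta z+\beta(z)=\iota+\operatorname{div}\boldsymbol u-\tau(t-1)^+.\tag{6.2}
$$

Let $\mathcal Na=(4\pi|\cdot|)^{-1}*a$ denote the Newtonian potential. We fix $\theta\in C_c^\infty(\Omega;[0,1])$ with $\theta=1$ for $|x|\le3/4$. For $6/5\le q\le2$, a *$q$-profile* is a function $w:\mathbb R^3\to[0,1/4]$, equal to $1/4$ for $|x|\ge1/2$, such that:

* **(P1)** $w\in W^{3,q}(\Omega)$ and $\ln w\in W^{1,q}(\Omega)$;
* **(P2)** the function $a=w^{-1}\mathbf 1_{\{w<1/4\}}$ satisfies $\mathcal Na\le1/2$.

If $\mathcal Na$ is merely bounded, then $w(\cdot/\lambda)$ is a $q$-profile for small $\lambda>0$, since this scaling multiplies $\sup\mathcal Na$ by $\lambda^2$. In the next three lemmas, constants may depend on the profile, but not on $\tau$.

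**Lemma 6.1.** *For every $q$-profile $w$, there are $\boldsymbol f\in L^\infty(L^q)$ and $\iota\in L^\infty(Q)\cap H^1(H)$ such that the damage associated with $\boldsymbol\chi$ equals $1-w$ for $1\le t\le2$.*

*Proof.* Put $\bar z=1-w$ and $\bar G=-\Delta\bar z+\beta(\bar z)$. The function $G_0=\Delta w-\ln(4w)$ belongs to $W^{1,q}\subset H$, is supported in $\{|x|\le1/2\}$, and differs from $\bar G$ by a bounded function. The field $\bar{\boldsymbol u}=-\theta\nabla\mathcal NG_0$ belongs to $W^{2,q}\cap V_0$, and

$$
\operatorname{div}\bar{\boldsymbol u}=G_0-\nabla\theta\cdot\nabla\mathcal NG_0 .
$$

The last term is smooth, so $\bar G-\operatorname{div}\bar{\boldsymbol u}$ is bounded. Let $\vartheta$ be smooth, with $\vartheta(0)=0$ and $\vartheta(t)=1$ for $t\ge1/2$. The force $\boldsymbol f=-(\vartheta'+\vartheta)\operatorname{div}\varepsilon(\bar{\boldsymbol u})$ produces the displacement $\boldsymbol u=\vartheta\bar{\boldsymbol u}$.

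We construct $\iota$ by feedback. Let $z$ solve

$$
\partial_tz-\Delta z+\beta(z)=\vartheta\bar G-\frac{3(z-\bar z)}{1-t},\qquad\partial_\nu z=0,\qquad z(0)=\tfrac12,
$$

for $0\le t<1$. On compact subintervals this is a Lipschitz perturbation of a convex gradient flow, so it has a unique strong solution [Bre73]. For $t\ge1/2$, the function $y=z-\bar z$ satisfies

$$
\partial_ty-\Delta y+\beta(\bar z+y)-\beta(\bar z)+\frac{3y}{1-t}=0 .
$$

Since $\beta$ is increasing and $|y(1/2)|\le1$, comparison gives $|y|\le8(1-t)^3$. The standard estimate for difference quotients in time gives

$$
\frac d{dt}\|\partial_ty\|_H+\frac3{1-t}\|\partial_ty\|_H\le\frac{3\|y\|_H}{(1-t)^2}\le C(1-t),
$$

in integrated form. Hence $\|\partial_ty\|_H\le C(1-t)^2$ near $t=1$. These two bounds show that

$$
\iota=\vartheta\,(\bar G-\operatorname{div}\bar{\boldsymbol u})-\frac{3y}{1-t}\mathbf 1_{\{t<1\}}
$$

belongs to $L^\infty(Q)\cap H^1(H)$. By uniqueness, the solution of (6.2) with $\tau=0$ equals $z$ on $[0,1)$. It reaches $\bar z$ at $t=1$ and is stationary afterwards. ∎

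With these data, the equations in (1.1) can be solved one after the other, and $\operatorname{div}\boldsymbol u\in H^1(H)$. Thus $\mathcal S:\mathcal U_R^+\to\mathcal V$ is well defined also when $q<2$, with $z\in H^1(H)\cap L^2(W)$. For $q=2$, all of (H1)–(H6) hold.

The state does not depend on $\tau$ up to time $1$. For $0<|\tau|\le1/2$, we write the damage at time $1+t$ as $1-w-\tau v_\tau(t)$. On $Q_1=\Omega\times(0,1)$,

$$
\partial_tv_\tau-\Delta v_\tau+c_\tau v_\tau=t,\qquad\partial_\nu v_\tau=0,\qquad v_\tau(0)=0,\tag{6.3}
$$

where $c_\tau$ is the slope of the chord of $\beta$ between $1-w$ and $1-w-\tau v_\tau$. We also put $c_0=\beta'(1-w)$, so that $c_0\le a+6$.

Since $c_\tau\ge0$, we have $0\le v_\tau\le t^2/2$, and $v_\tau$ is bounded in $L^2(0,1;V)$. Consequently,

$$
\mathrm J(\boldsymbol\chi+\tau\boldsymbol h)-\mathrm J(\boldsymbol\chi)=-\tau\int_{Q_1}(1-w)v_\tau+\alpha_9|\Omega|\tau+O(\tau^2).\tag{6.4}
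$$

**Lemma 6.2.** *For $-1/2\le\tau'<0<\tau\le1/2$, we have*

$$
v_\tau\ge C^{-1}t^2,\qquad v_{\tau'}\le v_\tau,\qquad v_{\tau'}\le w/|\tau'| .
$$

*Proof.* The last inequality says that the damage does not exceed $1$.

The endpoints of all the chords lie in $[1/2,1)$, where $\beta$ is convex. Hence $c_\tau\le c_0\le c_{\tau'}$, and comparison in (6.3) gives the second inequality.

For the first one, let $\psi=1-\theta\mathcal Na$. By (P2), we have $1/2\le\psi\le1$, $a\in L^1$, and $\int|\nabla\mathcal Na|^2=\int a\,\mathcal Na<\infty$. Thus $\psi\in V$ and $\Delta\psi\in L^1$. Moreover, $\psi=1$ near $\partial\Omega$, and

$$
-\Delta\psi+c_0\psi\le-a+C+(a+6)\psi\le C.\tag{6.5}
$$

So $\delta t^2\psi$ is a subsolution of (6.3) for a small $\delta>0$ independent of $\tau>0$. Testing with $(\delta t^2\psi-v_\tau)^+$ gives the claim. ∎

Now let $q=2$. By Theorem 5.1, $v_\tau$ has a limit $v_0$ in $L^2(0,1;V)$ as $\tau\to0$. By Proposition 4.2, $v_0$ solves (6.3) with coefficient $c_0$, for test functions in $V\cap L^\infty$. For $\tau>0$, Lemma 6.2 gives $\mu_\tau:=v_\tau-v_0\ge0$. In view of (6.4),

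$$
\|\mathcal R_{\mathcal S}(\tau\boldsymbol h)\|_{\mathcal V}\ge\tau\|\mu_\tau\|_{L^2(0,1;V)},\qquad
\mathcal R_{\mathrm J}(\tau\boldsymbol h)\le-\frac{3\tau}4\int_{Q_1}\mu_\tau+C\tau^2.\tag{6.6}
$$

**Lemma 6.3.** *Let $w$ be a $2$-profile. For all small $\tau>0$ and all $0\le\eta\in V\cap L^\infty$,*

$$
\int_{\{w\le\tau\}}\frac1w\le C\int_{Q_1}\mu_\tau,\qquad
\int_{\{w\le\tau\}}\frac\eta w\le C\|\mu_\tau\|_{L^2(0,1;V)}\|\eta\|_V .
$$

*Proof.* We have

$$
\partial_t\mu_\tau-\Delta\mu_\tau+c_0\mu_\tau=(c_0-c_\tau)v_\tau\ge0 .
$$

On $\{w\le\tau\}\times(1/2,1)$, Lemma 6.2 gives $X:=\tau v_\tau/w\ge v_\tau\ge C^{-1}$. Since $1/r\le\beta'(1-r)\le1/r+2$ for $r\le1/2$, on this set

$$
c_0-c_\tau\ge\frac1w\Big(1-\frac{\ln(1+X)}X\Big)-2\ge\frac1{Cw}
$$

for small $\tau$. Testing with $(1-t)\eta$ therefore yields

$$
\frac1C\int_{\{w\le\tau\}}\frac\eta w\le\int_{Q_1}\Big(\mu_\tau\eta+(1-t)\big(\nabla\mu_\tau\cdot\nabla\eta+c_0\mu_\tau\eta\big)\Big).\tag{6.7}
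$$

The first estimate follows from (6.5) by choosing $\eta=\psi$.

For the second one, we test $-\Delta\mathcal Na=a$ with $(\theta\eta)^2/(1+\mathcal Na)$. The Young inequality gives

$$
\int_\Omega\frac{a\eta^2}{1+\mathcal Na}\le\int_\Omega|\nabla(\theta\eta)|^2 .
$$

Hence $\int_\Omega c_0\eta^2\le C\|\eta\|_V^2$, and the same holds for $\mu_\tau(t)$ in place of $\eta$. We conclude by the Cauchy–Schwarz inequality in (6.7). ∎

### 6.2 Almost total damage along small circles

Let $\mathcal C=\{y\in\mathbb R^3:y_3=0,\ |y|=1/2\}$. We fix $Z\in C^\infty(\mathbb R^3;[0,1])$ that equals $\operatorname{dist}(\cdot,\mathcal C)^2$ near $\mathcal C$, is positive away from $\mathcal C$, and equals $1$ for $|y|\ge3/4$. For an integer $L\ge1$, we set

$$
Z_L=e^{-L}+(1-e^{-L})Z,\qquad\Phi_L=Z_L(1-\ln Z_L).
$$

The function $\Phi_L$ is smooth, takes values in $(0,1]$, and equals $1$ for $|y|\ge3/4$.

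**Lemma 6.4.** *There is a constant $C$ such that, for all large $L$,*

$$
\|\Phi_L\|_{H^3(\Omega)}^2+\|\ln\Phi_L\|_V^2+\|\ln Z_L\|_V^2\le CL,\tag{6.8}
$$

$$
\mathcal N(\mathbf 1_\Omega/\Phi_L)\le CL,\qquad\int_{\{Z_L\le e^{-L/2}\}}\frac1{\Phi_L}\ge\frac1C.\tag{6.9}
$$

*Proof.* The first three derivatives of $r(1-\ln r)$ are $-\ln r$, $-1/r$, and $1/r^2$. Since $|\nabla Z_L|\le CZ_L^{1/2}$, the chain rule gives

$$
|\nabla^j\Phi_L|+|\nabla\ln\Phi_L|+|\nabla\ln Z_L|\le CZ_L^{-1/2},\qquad0\le j\le3 .
$$

In $\Omega$, the function $Z_L$ is comparable to $e^{-L}+\operatorname{dist}(\cdot,\mathcal C)^2$. Thus $\int_\Omega Z_L^{-1}\le CL$. Together with the Poincaré inequality, this proves (6.8).

The set $T_i=\Omega\cap\{Z\le e^{-i}\}$ lies within distance $Ce^{-i/2}$ of $\mathcal C$. Hence $|T_i\cap B_r(x)|\le C\min\{r^3,e^{-i}r,e^{-i}\}$ for every ball, and

$$
\mathcal N\mathbf 1_{T_i}(x)=\frac1{4\pi}\int_0^\infty\frac{|T_i\cap B_r(x)|}{r^2}\,dr\le C(1+i)e^{-i}.
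$$

The layer $\Omega\cap\{e^{-i-1}<Z_L\le e^{-i}\}$ is contained in $T_i$, and $\Phi_L\ge(1+i)e^{-i-1}$ on it. So each of the layers $i=0,\dots,L$ contributes at most $C$ to the potential. This proves the first bound in (6.9).

Finally, $\Phi_L\le(1+L)Z_L$. Polar coordinates around $\mathcal C$ show that the integral in (6.9) is at least

$$
\frac1{CL}\int_0^{e^{-L/4}/2}\frac{r\,dr}{e^{-L}+r^2}\ge\frac1C .\qquad∎
$$

**Theorem 6.5.** *Let $m:(0,1)\to(0,\infty)$ satisfy $m(\tau)\to0$ as $\tau\to0$. There are $\boldsymbol f$ and $\iota$ such that the data (6.1) satisfy (H1)–(H6) and, along a sequence $\tau_k\downarrow0$,*

$$
\|\mathcal R_{\mathcal S}(\tau_k\boldsymbol h)\|_{\mathcal V}\ge m(\tau_k)\frac{\tau_k}{|\ln\tau_k|^2},\qquad
\mathcal R_{\mathrm J}(\tau_k\boldsymbol h)\le-m(\tau_k)\frac{\tau_k}{|\ln\tau_k|^4}.
$$

*Proof.* Let $w_0:\mathbb R^3\to[0,1/4]$ be smooth and positive away from the origin, equal to $|x|^{7/4}$ for $|x|\le1/4$, and equal to $1/4$ for $|x|\ge1/2$. Then $w_0\in H^3(\Omega)$, $\ln w_0\in V$, and $\mathcal N(\mathbf 1_\Omega/w_0)$ is bounded.

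For $k\ge1$ and integers $L_k$ to be chosen, put

$$
r_k=8^{-k}L_k^{-3},\qquad s_k=2^kr_k^2L_k,\qquad x_k=(s_k^{4/7},0,0),\qquad\tau_k=e^{-L_k/4}.
$$

These choices give

$$
s_k^2r_k^{-3}L_k=2^{-k},\qquad s_k^{-1}r_k^2L_k=2^{-k},\qquad s_k^{-1}r_k^3=16^{-k}L_k^{-4}.\tag{6.10}
$$

For fixed $k$, both $|x_k|$ and $r_k/|x_k|=C_kL_k^{-1/7}$ tend to zero as $L_k\to\infty$. We may therefore choose an increasing sequence $L_k$ such that Lemma 6.4 applies and

$$
|x_1|\le\tfrac18,\qquad|x_{k+1}|\le\tfrac14|x_k|,\qquad r_k\le\tfrac12|x_k|,
$$

$$
(1+L_k)e^{-L_k/2}\le\tau_k,\qquad m(\tau_k)+\tau_kL_k^4\le32^{-k}.\tag{6.11}
$$

The balls $B_k=B_{r_k}(x_k)$ are then disjoint. On $B_k$, we have $w_0\ge s_k/4$ and $|\nabla^jw_0|\le Cs_kr_k^{-j}$ for $0\le j\le3$. Here and below, $C$ is independent of $k$. We define

$$
w(x)=w_0(x)\,\Phi_{L_k}\Big(\frac{x-x_k}{r_k}\Big)\ \text{ in }B_k,\qquad w=w_0\ \text{ elsewhere}.
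$$

In each $B_k$, the functions $w-w_0$ and $\ln(w/w_0)$ are smooth and compactly supported. By scaling, Lemma 6.4 and (6.10) give

$$
\begin{aligned}
\|w-w_0\|_{H^3(B_k)}^2&\le Cs_k^2r_k^{-3}L_k=C2^{-k},\\
\|\ln(w/w_0)\|_{H^1(B_k)}^2&\le Cr_kL_k\le C8^{-k},\\
\mathcal N(\mathbf 1_{B_k}/w)&\le Cs_k^{-1}r_k^2L_k=C2^{-k}.
\end{aligned}
$$

Summing over $k$, we see that $w$ satisfies (P1) with $q=2$ and that $\mathcal Na$ is bounded. Hence $w(\cdot/\lambda)$ is a $2$-profile for a fixed small $\lambda$. We take the corresponding $\boldsymbol f$ and $\iota$ from Lemma 6.1. The scaling changes the quantities below only by constant factors, so we compute them for $w$ itself.

Let

$$
\eta_k(x)=-\frac1{L_k}\ln Z_{L_k}\Big(\frac{x-x_k}{r_k}\Big)\ge0,\qquad E_k=\{\eta_k\ge1/2\}.
$$

On $E_k$, we have $w\le(1+L_k)e^{-L_k/2}\le\tau_k$. By (6.8)–(6.10),

$$
\int_{E_k}\frac1w\ge\frac{r_k^3}{Cs_k}=\frac{16^{-k}}{CL_k^4},\qquad\|\eta_k\|_V^2\le\frac{Cr_k}{L_k}\le\frac C{L_k^4}.
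$$

For large $k$, Lemma 6.3 now gives

$$
\|\mu_{\tau_k}\|_{L^2(0,1;V)}\ge\frac{16^{-k}}{CL_k^2},\qquad\int_{Q_1}\mu_{\tau_k}\ge\frac{16^{-k}}{CL_k^4}.
$$

We insert these bounds into (6.6) and use $L_k=4|\ln\tau_k|$ and (6.11). The two inequalities of the theorem follow after discarding finitely many $k$. ∎

**Remark 6.6.** Take $m(\tau)=1/|\ln\tau|$. Then neither remainder is $O(\tau^{1+\delta})$ for any $\delta>0$. In particular, the derivative of $\tau\mapsto\mathrm J(\boldsymbol\chi+\tau\boldsymbol h)$ is not Hölder continuous at $0$, and no second-order expansion exists. Since $\mathcal R_{\mathrm J}(\tau_k\boldsymbol h)<0$, the cost is not convex in any neighborhood of $\boldsymbol\chi$, however large $\alpha_9$ is.

## 7 Loss of differentiability for less integrable forces

Proposition 2.2 uses the fact that the strain takes values in $V$, which comes from $\boldsymbol f\in L^\infty(H)$. The integrability exponent $2$ cannot be lowered.

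**Theorem 7.1.** *For every $1\le q<2$, there are $\boldsymbol f\in L^\infty(L^q)$ and $\iota$ with the following properties. The data (6.1) satisfy (H1)–(H6), except for the condition $\boldsymbol f\in L^\infty(H)$. The operator $\mathcal S$ is well defined on $\mathcal U_R^+$. The function $\tau\mapsto\mathrm J(\boldsymbol\chi+\tau\boldsymbol h)$ is not differentiable at $0$. In particular, $\mathcal S$ is not Gâteaux differentiable at $\boldsymbol\chi$.*

*Proof.* We may assume $q\ge6/5$. Choose $\delta\in(0,1/4)$ with $(1+2\delta)q<2-\delta$, and put $D=1+\delta$. Let $\mathcal K\subset\{|x|\le1/4\}$ be a planar four-corner Cantor set with contraction ratio $4^{-1/D}$. It carries a probability measure $\mathfrak m$ such that $\mathfrak m(B_r(x))$ is comparable to $r^D$ for $x\in\mathcal K$ and $r\le1$ (see [Mat95, Chapter 4]).

Let $\varrho$ be a regularized distance from $\mathcal K$ [Ste70, Chapter VI, Theorem 2]. It is smooth outside $\mathcal K$, is comparable to $\operatorname{dist}(\cdot,\mathcal K)$, and satisfies $|\nabla^j\varrho|\le C_j\varrho^{1-j}$. A covering argument gives $|\{\varrho<r'\}\cap B_r(x)|\le C(r')^{3-D}r^D$ for $r'\le r\le1$. Summing over dyadic values of $r'$, we obtain

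$$
\int_{B_r(x)}\varrho^{-b}\le C_br^{3-b}\qquad\text{for }0<b<2-\delta,\quad x\in\mathbb R^3,\quad r\le1.\tag{7.1}
$$

Choose $w:\mathbb R^3\to[0,1/4]$ equal to $\varrho^{2-2\delta}$ near $\mathcal K$, smooth and positive outside $\mathcal K$, and equal to $1/4$ for $|x|\ge1/2$. In $\Omega\setminus\mathcal K$, the derivatives of $w$ up to order three and those of $\ln w$ up to order one are bounded by $C\varrho^{-1-2\delta}$. This function belongs to $L^q$ by (7.1). Since $D<2$, almost every line parallel to a coordinate axis misses $\mathcal K$, so these are also the weak derivatives in $\Omega$. Thus (P1) holds.

By (7.1) with $b=2-2\delta$, the potential $\mathcal Na$ is bounded. After rescaling $w$, $\mathcal K$, and $\mathfrak m$, we may assume that $w$ is a $q$-profile. We take $\boldsymbol f$ and $\iota$ from Lemma 6.1.

Since $D>1$, the measure $\mathfrak m$ has bounded Newtonian potential, and hence finite energy. It therefore belongs to $V'$, and its mollifications converge to it in $V'$. Consider the bounded linear functional

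$$
\Lambda(v)=\int_0^1\langle\mathfrak m,v(t)\rangle\,dt\qquad\text{on }L^2(0,1;V).
$$

Let $0<\tau\le1/2$. By Lemma 6.2, $v_\tau\ge C^{-1}t^2$ and $0\le v_{-\tau}\le w/\tau$. The function $w$ is continuous and vanishes on $\mathcal K$. Computing $\Lambda$ by mollification, we get

$$
\Lambda(v_\tau)\ge C^{-1},\qquad\Lambda(v_{-\tau})=0.\tag{7.2}
$$

Suppose that $\tau\mapsto\mathrm J(\boldsymbol\chi+\tau\boldsymbol h)$ is differentiable at $0$. Then (6.4) gives

$$
\int_{Q_1}(1-w)(v_\tau-v_{-\tau})\to0\qquad\text{as }\tau\downarrow0 .
$$

Since $v_\tau-v_{-\tau}\ge0$, this difference tends to zero in $L^1(Q_1)$. It is bounded in $L^2(0,1;V)$, so it also tends to zero weakly in that space. This contradicts (7.2).

The cost is a smooth function of the state and the control, so $\mathcal S$ cannot be Gâteaux differentiable at $\boldsymbol\chi$ either. ∎
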